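# An Elman-type estimate for GMRES using all eigenvalues of the hermitian parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Field of values bounds for GMRES see a matrix $A$ only through the extreme eigenvalues of the hermitian parts of $e^{-i\theta}A$. We prove a bound in terms of all these eigenvalues. It holds for every nonsingular matrix, with an absolute constant factor. As a first consequence, the field of values in the estimate of Beckermann, Goreinov, and Tyrtyshnikov may be replaced by any higher rank numerical range that avoids the origin. The price is a factor that depends on the rank, the conditioning, and the convergence factor, but not on the dimension or the iteration index. As a second consequence, the superlinear bound of Beckermann and Kuijlaars extends to bounded sequences of nonnormal matrices. Here the hermitian parts must be distributed like the projections of a planar measure with continuous potential, and the determinants must satisfy a matching lower bound.

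**Key words.** GMRES, superlinear convergence, field of values, higher rank numerical range, logarithmic potential

**AMS subject classifications.** 65F10, 15A60, 31A15

## 1. Introduction.

Let GMRES [23] be applied, in exact arithmetic, to a system with nonsingular matrix $A\in\mathbb C^{n\times n}$. In the Euclidean norm, its residuals satisfy

$$\frac{\|r_k\|}{\|r_0\|}\le M_k(A):=\min\{\|p(A)\|:\ \deg p\le k,\ p(0)=1\}.$$

If the field of values $W(A)$ avoids the origin, Elman's estimate [10] bounds the left-hand side by $\sin^k\beta$, where $\cos\beta=\operatorname{dist}(0,W(A))/\|A\|$. Beckermann, Goreinov, and Tyrtyshnikov [3] lowered the convergence factor by conformal mapping. With the constant found later in [2], their result reads

$$W(A)\subset K\quad\Longrightarrow\quad M_k(A)\le(2+\gamma)\,\gamma^k. \tag{1.1}$$

Throughout, $K$ is a compact convex set with more than one point and with $d:=\operatorname{dist}(0,K)>0$. The map $\phi$ sends the exterior of $K$ conformally onto the exterior of the unit disk $\mathbb D$, with $\phi(\infty)=\infty$ and $\phi(0)>0$, and $\gamma:=1/\phi(0)$.

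Write $z_\theta=\operatorname{Re}(e^{-i\theta}z)$, and let $\lambda_1(\theta)\ge\dots\ge\lambda_n(\theta)$ be the eigenvalues of

$$H_\theta=(e^{-i\theta}A+e^{i\theta}A^*)/2 .$$

The field of values is the first of the nested convex sets

$$\Lambda_j(A)=\{z:\ z_\theta\le\lambda_j(\theta)\text{ for all }\theta\},\qquad j=1,\dots,n,$$

which by a theorem of Li and Sze [17] are the higher rank numerical ranges of $A$. So (1.1) uses one eigenvalue of each $H_\theta$.

Hermitian eigenvalues are well conditioned and accessible to variational arguments, which makes (1.1) easy to apply. But one outlier can render it useless, and, as remarked in [3], it says nothing about superlinear convergence. For hermitian systems, superlinear convergence is explained by the distribution of all eigenvalues [5]. For general systems the eigenvalues of $A$ cannot play this role, since they are compatible with any nonincreasing convergence curve [13]. We show that the numbers $\lambda_j(\theta)$ do yield a superlinear bound, however nonnormal $A$ may be.

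## 2. Main results.

For a measure $\mu$ put $V_\mu(z)=\int\log|z-\zeta|\,d\mu(\zeta)$. Let $\omega$ be the harmonic measure of the exterior of $K$ at the origin, and let

$$G(z)=\log\left|\frac{\phi(z)-\gamma}{1-\gamma\phi(z)}\right|$$

be the Green function with pole at the origin, extended by zero on $K$. They are related by

$$V_\omega(z)=\log|z|+\log\gamma+G(z). \tag{2.1}$$

We define

$$U_A(\zeta)=\int_0^{2\pi}\sum_{j=1}^n\log\big|2(\zeta_\theta-\lambda_j(\theta))\big|\,\frac{d\theta}{2\pi},\qquad N_K(A)=\int U_A\,d\omega-\log\big(\gamma^n|\det A|\big).$$

The $\lambda_j(\theta)$ determine the polynomial $\det(A+wA^*)$ on $|w|=1$, and hence $\det A$. Thus $N_K(A)$ depends on $A$ only through these eigenvalues.

**THEOREM 2.1.** *There is an absolute constant $C\geq1$ such that, for every nonsingular $A$, every $K$ as above, and every $k\ge1$,*

$$\frac{\|r_k\|}{\|r_0\|}\le M_k(A)\le C\,e^{N_K(A)}\,\gamma^k. \tag{2.2}$$

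No inclusion is assumed here, so $K$ may be chosen anew for each $k$. The second theorem estimates the cost of a set smaller than $W(A)$.

**THEOREM 2.2.** *There is an absolute constant $c$ with the following property. Let $A$ be nonsingular, $0\le j<n$, and $\Lambda_{j+1}(A)\subset K$, with $K$ as above. Put $\kappa=\|A\|\max\{\|A^{-1}\|,1/d\}$. Then for every $k\ge1$*

$$\frac{\|r_k\|}{\|r_0\|}\le M_k(A)\le C\left(\frac{2\kappa}{\gamma}\right)^{cj}\gamma^k. \tag{2.3}$$

In both theorems $W(A)$ may contain the origin. As $j$ grows, the sets $\Lambda_{j+1}(A)$ shrink and their convergence factors decrease, so the minimum of (2.3) over $j$ can describe superlinear convergence. Our values of $C$ and $c$ are large, and for $j=0$ the constant of (1.1) is better. Examples after the proofs show that, apart from these constants, neither bound can be improved in general.

To interpret $N_K(A)$, put $B=\zeta I-A$ and observe that

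$$B+wB^*=2e^{i\theta}(\zeta_\theta I-H_\theta)\qquad\text{for }w=e^{2i\theta}. \tag{2.4}$$

If $B$ is nonsingular, Jensen's formula for $w\mapsto\det(B+wB^*)$ gives

$$U_A(\zeta)=\log|\det(\zeta I-A)|+D_A(\zeta),\qquad D_A(\zeta):=\sum_{i=1}^n\log^+|w_i|, \tag{2.5}$$

where the $w_i$ are the eigenvalues of $B^{-1}B^*$. Hence $U_A$ is continuous off the spectrum. It is upper semicontinuous everywhere, by Fatou's lemma.

If $A$ is normal, then $B^{-1}B^*$ is unitary and $D_A=0$. For any $A$, the relation $B^*x=w_iBx$ implies $\overline{x^*Bx}=w_i\,x^*Bx$, so

$$U_A(\zeta)=\log|\det(\zeta I-A)|\qquad\text{for }\zeta\notin W(A). \tag{2.6}$$

With $z_1,\dots,z_n$ the eigenvalues of $A$, (2.1) and (2.5) give

$$N_K(A)=\sum_{i=1}^nG(z_i)+\int D_A\,d\omega. \tag{2.7}$$

The first term accounts for the eigenvalues outside $K$, and the second for the nonnormality of $A$ along $\partial K$. Both vanish when $W(A)\subset K$.

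We next describe the closest earlier work. Bounds based on spectral sets, including the recent solution of Crouzeix's conjecture [20], require a set containing the whole spectrum; see [8] for the consequences for GMRES. Bounds that treat outliers separately involve resolvent norms or spectral projectors [7, 11]. Compact and low rank perturbations are studied in [6, 14, 21], and deflation in [25]. Such techniques do not directly give Theorem 2.2: removing $j$ eigenvectors of $H_\theta$ in each of $l$ directions costs $jl$ dimensions and only confines the field of values to a polygon. For hermitian matrices, potential theory gives the asymptotic bound of Beckermann and Kuijlaars [5], with a nonasymptotic version for certain eigenvalue distributions due to Beckermann and Helart [4].

The use of Jensen's formula for resolvents follows Nevanlinna [21]. The Laplacian of $U_A/(2\pi)$ will turn out to be the trace of the Weyl calculus [1] of the pair $(H_0,H_{\pi/2})$, whose support is studied in [15]. The step that we believe to be new is a second application of Jensen's inequality, in the variable $w$ of (2.4). It reduces the resolvent of $A$ to hermitian resolvents.

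We need two classical tools. Boole's identity [19] states that, for $a_i\ge0$ and real $x_i$, the set of real $s$ with $|\sum a_i/(s-x_i)|>t$ has length $2\sum a_i/t$. Now let $R(s)=\sum a_i/(s-x_i)$ with complex $a_i$ and $\sum|a_i|\le1$. Splitting $R$ into four such sums shows that $\{|R|>t\}$ has length at most $12/t$. Therefore every bounded probability density $q$ on $\mathbb R$ satisfies

$$\int|R(s)|^{1/2}q(s)\,ds\le\int_0^\infty\min\{1,12\|q\|_\infty t^{-2}\}\,dt\le7\,\|q\|_\infty^{1/2}. \tag{2.8}$$

Secondly, let $\psi=\phi^{-1}$ and $\operatorname{cap}K=|\psi'(\infty)|$. For $|w|>1$ and $z\in K$ one has [22]

$$\frac{(|w|-1)^2}{|w|}\le\frac{|\psi(w)-z|}{\operatorname{cap}K}\le\frac{(|w|+1)^2}{|w|},\qquad \frac{|\psi'(w)|}{\operatorname{cap}K}\ge1-\frac1{|w|^2}. \tag{2.9}$$

In particular $\operatorname{diam}K\le4\operatorname{cap}K$. Convexity of $K$ gives $\operatorname{Re}(1+w\psi''/\psi')>0$, so the sets $K_r=K\cup\{|\phi|\le r\}$, $r>1$, are convex with analytic boundary.

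Until the end of the proof of Theorem 2.2, constants implied by $O(\cdot)$ are absolute.

**LEMMA 2.3.** *Let $\mu$ be a compactly supported probability measure without atoms. Let $a\ge0$ be such that $V_\mu(z)\ge\log|z|-a$ for all $z$. If $A$ is nonsingular and $M_k(A)>0$, then*

$$\log M_k(A)\le(n-k-1)a+\int U_A\,d\mu-\log|\det A|+J(\mu),$$

*where*

$$J(\mu)=\int_0^{2\pi}\!\!\int\log\big(1+|\zeta|\,|R_\theta(\zeta_\theta)|\big)\,d\mu(\zeta)\,\frac{d\theta}{2\pi}$$

*for certain functions $R_\theta$ satisfying* (2.8).

*Proof.* By the Hahn–Banach theorem there is a matrix $X$ of trace norm one with $\operatorname{tr}X=M_k(A)$ and $\operatorname{tr}(XA^i)=0$ for $1\le i\le k$. The function $\operatorname{tr}(XA(\zeta I-A)^{-1})$ vanishes to order at least $k+1$ at infinity. Hence

$$Q(\zeta)=\operatorname{tr}\big(XA\operatorname{adj}(\zeta I-A)\big)$$

is a polynomial of degree at most $n-k-1$, and $|Q(0)|=M_k(A)|\det A|$. Applying the assumption on $\mu$ to each zero of $Q$, we get

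$$\log|Q(0)|\le(n-k-1)a+\int\log|Q|\,d\mu. \tag{2.10}$$

Put $R_\theta(s)=\operatorname{tr}(X(sI-H_\theta)^{-1})$. In an orthonormal eigenbasis of $H_\theta$, the diagonal entries of $X$ have absolute sum at most one. So $R_\theta$ satisfies (2.8).

Fix $\zeta$ outside the spectrum of $A$, and consider the polynomial

$$w\mapsto\operatorname{tr}\big(X(A+wA^*)\operatorname{adj}(B+wB^*)\big).$$

Its value at $w=0$ is $Q(\zeta)$. By (2.4), for all but finitely many $\theta$ its modulus at $w=e^{2i\theta}$ is

$$\big|\det\big(2(\zeta_\theta I-H_\theta)\big)\big|\cdot\big|\zeta_\theta R_\theta(\zeta_\theta)-\operatorname{tr}X\big| .$$

The logarithm of its modulus is subharmonic, and therefore

$$\log|Q(\zeta)|\le U_A(\zeta)+\int_0^{2\pi}\log\big(1+|\zeta|\,|R_\theta(\zeta_\theta)|\big)\frac{d\theta}{2\pi}.$$

Insert this in (2.10). ∎

**LEMMA 2.4.** *If $\partial K$ is an analytic Jordan curve, then $J(\omega)\le\log(1/\gamma)+O(1)$.*

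*Proof.* Let $f$ map $\mathbb D$ conformally onto $\overline{\mathbb C}\setminus K$ with $f(0)=0$. Then $\omega$ is the image of $dt/2\pi$ under $t\mapsto f(e^{it})$, and $f$ has a pole $p$ with $|p|=\gamma$.

On $|z|<d$ the map $f^{-1}$ omits $p$, so Koebe's theorem gives $|f'(0)|\ge d/(4\gamma)$. The derivative $f'$ has a double pole at $p$ and no zeros. With $\eta:=\gamma d$ we obtain

$$\int_0^{2\pi}\log|f'(e^{it})|\frac{dt}{2\pi}=\log\big(\gamma^2|f'(0)|\big)\ge\log\frac\eta4. \tag{2.11}$$

Let $z\in K$ be the point with $|z|=d$, and put $h(\zeta)=1+|\zeta-z|/\eta$. Then $|\zeta|\le d\,h(\zeta)$, so

$$1+|\zeta||R_\theta|\le\gamma^{-1}h(\zeta)\,(1+\eta|R_\theta|). \tag{2.12}$$

Fix $\theta$ and take the probability density $q(s)=(2\eta)^{-1}(1+|s-z_\theta|/\eta)^{-2}$. By (2.8), $\int(1+\eta|R_\theta|)^{1/2}q\,ds\le6$. By convexity, $s(t)=\operatorname{Re}(e^{-i\theta}f(e^{it}))$ takes each value at most twice. Hence

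$$\int_0^{2\pi}\big(1+\eta|R_\theta(s(t))|\big)^{1/2}q(s(t))\,|s'(t)|\,\frac{dt}{2\pi}\le2 .$$

The mean of the logarithm of this integrand is thus at most $\log 2$. We have $q(\zeta_\theta)\ge1/(2\eta h(\zeta)^2)$, and the mean of $\log|s'(t)|$ over $\theta$ is $\log(|f'(e^{it})|/2)$. Averaging over $\theta$ and using (2.11) and (2.12) gives

$$J(\omega)\le\log(1/\gamma)+2\log32+5\int\log h\,d\omega .$$

It remains to bound the last integral. If $\gamma\le1/2$, then (2.9) gives $\eta\ge\operatorname{cap}K/4$, so $h\le17$ on $K$. If $\gamma>1/2$, then $h(\zeta)\le5|\zeta|/d$ on $K$. Since $K$ is connected, Beurling's projection theorem [12] gives $\omega(\{|\zeta|>td\})=O(t^{-1/2})$ for $t\geq1$. In both cases $\int\log h\,d\omega=O(1)$. ∎

*Proof of Theorem* 2.1. By (2.1), Lemma 2.3 applies with $\mu=\omega$ and $a=\log(1/\gamma)$. Together with Lemma 2.4 this gives (2.2) when $\partial K$ is analytic. In general, apply this case to $K_r$ and let $r\downarrow1$. The convergence factors $r\gamma$ tend to $\gamma$, the harmonic measures tend weakly to $\omega$, and $U_A$ is upper semicontinuous. ∎

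For Theorem 2.2 we compare $A$ with its compressions, using different compressions in different parts of the plane. A compression of codimension $m$ is a matrix $A'=Y^*AY$, where $Y$ has $n-m$ orthonormal columns. If $m=n$ we set $U_{A'}=0$. For a smooth function $\chi$ with compact support, write

$$\langle\chi\rangle_A=\frac1{2\pi}\int_{\mathbb C}U_A\,\Delta\chi ,$$

the integral being taken with respect to area.

**LEMMA 2.5.** *Let $A'$ be a compression of $A$ of codimension $m$.*

(a) *Let $\|A\|\le1$. Let $\nu$ be a signed measure on $\{|z|\le b\}$, with total variation at most $b$ and density bounded by $M$. Then*

$$\Big|\int(U_A-U_{A'})\,d\nu\Big|\le C_b\,m\log(2+M),$$

*where $C_b$ depends only on $b$.*

(b) *Let $T$ be a real affine bijection of the plane, and let $\chi$ be smooth with compact support in the ellipse $T(2\mathbb D)$. Then*

$$\langle\chi\rangle_A-\langle\chi\rangle_{A'}=O\big(m\,\|\chi\circ T\|_{C^2}\big).$$

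*Proof.* Let $H'_\theta$ denote the hermitian parts of $A'$.

(a) It suffices to treat $m=1$. The quotient $\det(sI-H'_\theta)/\det(sI-H_\theta)$ equals $v^*(sI-H_\theta)^{-1}v$ for a unit vector $v$. Its reciprocal is a Schur complement $s-s_0-g^*(sI-H'_\theta)^{-1}g$ with $|s_0|,\|g\|\le1$. The projections of $|\nu|$ have densities at most $2bM$. By (2.8) and concavity of the logarithm, $\log^+$ of the modulus of either function has integral at most $C_b\log(2+M)$ against these projections. Now average over $\theta$.

(b) Let $\nu_\theta$ be the density of the projection of $\Delta\chi/(2\pi)$ under $z\mapsto z_\theta$. It has mean zero. With $v_\theta(s)=\int\log|s-t|\,\nu_\theta(t)\,dt$ we have

$$\langle\chi\rangle_A=\int_0^{2\pi}\operatorname{tr}v_\theta(H_\theta)\,\frac{d\theta}{2\pi}.$$

Since $\hat\nu_\theta(r)=-r^2\hat\chi(re^{i\theta})/(2\pi)$, the Fourier transform of $v_\theta$ is $|r|\hat\chi(re^{i\theta})/2$. Fourier inversion yields

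$$\langle\chi\rangle_A=\frac1{4\pi^2}\int_{\mathbb R^2}\hat\chi(\xi)\operatorname{tr}\exp\big(i\xi_1H_0+i\xi_2H_{\pi/2}\big)\,d\xi. \tag{2.13}$$

This expression is unchanged if $\chi$ is replaced by $\chi\circ T$ and $T^{-1}$ is applied to the pair $(H_0,H_{\pi/2})$. The latter operation commutes with compression, so we may assume that $T$ is the identity.

Then $\nu_\theta$ is supported in $[-2,2]$ and is $O(\|\chi\|_{C^2})$. The derivative $v_\theta'$ is a multiple of its Hilbert transform. So $\|v'_\theta\|_{L^2}=O(\|\chi\|_{C^2})$, and because $\nu_\theta$ has mean zero, $v'_\theta(s)=O(s^{-2}\|\chi\|_{C^2})$ for $|s|\ge4$. Hence $\|v'_\theta\|_{L^1}=O(\|\chi\|_{C^2})$. Finally, $v_\theta(\pm\infty)=0$, so

$$\operatorname{tr}v_\theta(H_\theta)=\int\#\{i:\lambda_i(\theta)>s\}\,v_\theta'(s)\,ds .$$

By Cauchy interlacing, the counting functions of $H_\theta$ and $H'_\theta$ differ by at most $m$. ∎

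The use of Helly's theorem in the next lemma follows [16].

**LEMMA 2.6.** *Let $\Lambda_{j+1}(A)\subset K$. Given $l$ closed half-planes containing $K$, there is a compression of $A$ of codimension at most $3jl$ whose field of values lies in their intersection.*

*Proof.* It suffices to show that $H_\theta$ has at most $3j$ eigenvalues greater than $\max_Kz_\theta$, for then we remove the corresponding eigenvectors in each of the $l$ directions.

Let $s>\max_Kz_\theta$. The half-plane $\{z_\theta\ge s\}$ and the half-planes $\{z_t\le\lambda_{j+1}(t)\}$, $t\in\mathbb R$, have no common point. Four of the latter have compact intersection, so by Helly's theorem some three members of the family have no common point. Thus there are $t_1,t_2,t_3$ such that the three inequalities $z_{t_i}\le\lambda_{j+1}(t_i)$ imply $z_\theta<s$.

Consider the subspace orthogonal to the first $j$ eigenvectors of each $H_{t_i}$. It has codimension at most $3j$, and on it every Rayleigh quotient of $A$ satisfies the three inequalities. So $H_\theta<s$ on this subspace. ∎

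We now use the coordinate $u=x+iy$, with $x>0$ and $y$ taken modulo $2\pi$. Functions of $u$ are identified with functions on $\mathbb C\setminus K$ through $\Psi(u)=\psi(e^u)$. By convexity and the Herglotz formula,

$$P(u):=\frac{\Psi''(u)}{\Psi'(u)}=\int\coth\frac{u-it}2\,d\tau(t) \tag{2.14}$$

for a probability measure $\tau$.

Let $0<\delta\le L\le1$ and $S(v_1+iv_2)=(\delta v_1+iLv_2)/200$. A *cell* of size $(\delta,L)$ is an ellipse $E=u_0+S(\mathbb D)$ with $\delta/2\le\operatorname{Re}u_0\le2\delta$. Its triple $E^*=u_0+S(3\mathbb D)$ lies in $\{\delta/4<x<3\delta\}$. We write $\|F\|_E$ for the $C^2$ norm on $\mathbb D$ of $v\mapsto F(u_0+Sv)$.

We call $E$ *good* if $|P|\le10\delta/L^2$ on $E^*$. Since $|P|\le\coth(x/2)\le1+2/x$, round cells ($L=\delta$) are always good.

**LEMMA 2.7.** *Let $\Lambda_{j+1}(A)\subset K$. If $F$ is smooth with compact support in a good cell $E$, then $\langle F\rangle_A=O(j\|F\|_E)$.*

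*Proof.* Put $T(v)=\Psi(u_0)+\Psi'(u_0)Sv$ and $\Theta(v)=T^{-1}(\Psi(u_0+Sv))$. Then $\Theta(0)=0$ and $D\Theta(0)=I$. On $E^*$ we have $|\Psi'/\Psi'(u_0)|\le e^{0.15}$, so on $3\mathbb D$

$$\|D^2\Theta\|\le\frac{200}{\delta}\Big(\frac L{200}\Big)^2\frac{10\delta}{L^2}\,e^{0.15}<0.06 .$$

Hence $\Theta$ is a diffeomorphism on $3\mathbb D$, its inverse has $C^2$ norm $O(1)$, and $\Theta(\overline{\mathbb D})\subset2\mathbb D\subset\Theta(3\mathbb D)$.

As a function of $z$, $F$ is therefore supported in the ellipse $T(2\mathbb D)$, which does not meet $K$, and $\|F\circ T\|_{C^2}=O(\|F\|_E)$. Separate this ellipse from $K$ by a line. Lemma 2.6 gives a compression $A'$ of codimension at most $3j$ whose field of values avoids the ellipse. By (2.6), $U_{A'}$ is harmonic there, so $\langle F\rangle_{A'}=0$. Now apply Lemma 2.5(b). ∎

*Proof of Theorem* 2.2. We take $c\ge3$. The assertion is trivial if $k<cj$, since $M_k(A)\le1$, and if $k\ge n$. So let $n>3j$ and $k\ge cj$, and normalize $\|A\|=1$.

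By Lemma 2.6, $K$ cannot be strictly separated from $W(A)$, so $d\le1$. Intersecting $K$ with $\{|z|\le2\}$ preserves the hypothesis and $d$, and does not increase $\gamma$. Passing then to $K_r$ with $r$ close to $1$, we may assume that $K\subset\{|z|\le3\}$ and that $\partial K$ is analytic and contains no eigenvalue of $A$. By Theorem 2.1 it suffices to prove

$$N_K(A)\le O(j\mathcal L),\qquad\mathcal L:=\log(2\kappa/\gamma).$$

Put $a=\log(1/\gamma)$ and $\alpha=\min\{a,1\}$. Comparison with Elman's factor, as in [3], gives $\gamma^2\le1-d^2/9$. Together with (2.9) this yields

$$\alpha\ge\frac1{18\kappa^2},\qquad\frac\gamma{4\kappa}\le\operatorname{cap}K\le3. \tag{2.15}$$

In the coordinate $u$ the origin is the point $a$, and

$$G=\log\left|\frac{\sinh((u+a)/2)}{\sinh((u-a)/2)}\right|,\qquad\int_0^{2\pi}G\,\frac{dy}{2\pi}=\min\{x,a\}. \tag{2.16}$$

*Step 1: smoothing the pole.* Let $\nu_0$ be a fixed smooth radial probability density, rescaled to the disk $|u-a|\le\alpha/8$. In this disk put

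$$\widetilde G(u)=G(u)+\log|u-a|-\int\log|u-v|\,d\nu_0(v),$$

and put $\widetilde G=G$ elsewhere. Then $\widetilde G$ is smooth outside $K$. Regarding $\nu_0$ also as a measure in the $z$-plane, we have $\Delta\widetilde G=2\pi(\omega-\nu_0)$.

For given $\delta$ and $L$, cover the layer $\delta/2\le x\le2\delta$ by a regular grid of $O(1/L)$ cells with bounded overlap. Fix a subordinate partition of unity whose members have norms $\|\cdot\|_E=O(1)$. For the grid of round cells we claim that

$$\sum_E\|\widetilde G\|_E=O(1). \tag{2.17}$$

If $E^*$ avoids the support of $\nu_0$, then $\widetilde G=G$ is positive and harmonic on $E^*$. By Harnack's inequality, $\|G\|_E$ is then at most a constant times the mean of $G$ over $E$. By (2.16), these means add up to $O(1)$.

The remaining cells occur only if $a\le4$ and $\delta$ is comparable to $\alpha$. There are $O(1)$ of them, and they lie in $|u-a|\le\alpha/3$. On $|u-a|\le\alpha/2$ the function $G+\log(|u-a|/\alpha)$ is then harmonic and $O(1)$. So each of these cells contributes $O(1)$, which proves (2.17).

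*Step 2: decomposition.* Fix a smooth function $\rho$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $\delta=1,\frac12,\frac14,\dots$ put

$$G_\infty=\widetilde G\,\rho(x),\qquad\nu_\infty=\frac{\Delta G_\infty}{2\pi},\qquad\chi_\delta=\widetilde G\,\big(\rho(2x/\delta)-\rho(x/\delta)\big).$$

The partial sums of $G_\infty+\sum\chi_\delta$ have the form $\widetilde G\rho(x/\varepsilon)$ and converge uniformly to $\widetilde G$. Their Laplacians have bounded total variation, because $G$ is smooth up to $x=0$ and vanishes there. Since $U_A$ is continuous near $\partial K$, we may pass to the limit and obtain

$$N_K(A)=\Big[\int U_A\,d\nu_0-\log|\det A|\Big]+\Big[\int U_A\,d\nu_\infty+na\Big]+\sum_\delta\langle\chi_\delta\rangle_A. \tag{2.18}$$

*Step 3: the two brackets.* The map $\Psi$ is univalent on $|u-a|<\alpha$. Koebe's theorems give $\alpha|\Psi'(a)|\le4d$ and show that $\nu_0$ is supported in $|z|\le32d/49$. By (2.9), (2.15), and (2.17) with $\delta=1$, both $\nu_0$ and $\nu_\infty$ satisfy the assumptions of Lemma 2.5(a), with $b=O(1)$ and $\log(2+M)=O(\mathcal L)$.

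Lemma 2.6 gives a compression $A'$ of codimension $m\le3j$ whose field of values avoids $\{|z|<d\}$. By (2.6), the mean value property, and Jacobi's identity for complementary minors,

$$\int U_{A'}\,d\nu_0=\log|\det A'|\le\log|\det A|+m\log\|A^{-1}\| .$$

By Lemma 2.5(a), the first bracket is therefore at most $O(j\mathcal L)$.

Next, circumscribe about $K$ an octagon with equally spaced normals. Its points lie within distance $\frac12\tan(\pi/8)\operatorname{diam}K<\operatorname{cap}K$ of $K$, so by (2.9) it avoids $\{x\ge1\}$. Let $A''$ be a compression of codimension $m\le24j$ whose field of values lies in the octagon.

By Liouville's theorem, $G_\infty=a+V_{\nu_\infty}$. This function vanishes at the eigenvalues of $A''$, so (2.6) gives $\int U_{A''}\,d\nu_\infty=-(n-m)a$. By Lemma 2.5(a), the second bracket is $ma+O(j\mathcal L)=O(j\mathcal L)$.

*Step 4: the layers.* Lemma 2.7 and (2.17) give

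$$\langle\chi_\delta\rangle_A=O(j). \tag{2.19}$$

To make the series converge, we use elongated cells when $\delta\le\alpha/8$.

The function (2.16) is harmonic and $O(1)$ in $|x|\le3\alpha/4$. Its derivatives of order at most three are therefore $O(\alpha^{-3})$ in $|x|\le\alpha/2$. It vanishes on $x=0$, so $\|\chi_\delta\|_E=O(\alpha^{-3}\delta)$ for every cell of size $(\delta,L)$, whatever $L$ is.

Take the grid with $L=\delta^{3/4}$. The kernel in (2.14) is $O\big(1/(\delta+\operatorname{dist}(y-t,2\pi\mathbb Z))\big)$ on each $E^*$, and hence

$$\sum_E\sup_{E^*}|P|=O\Big(\frac1\delta+\frac1L\log\frac2L\Big)=O(\delta^{-1}).$$

A cell that is not good has $\sup_{E^*}|P|>10\delta^{-1/2}$, so there are $O(\delta^{-1/2})$ such cells. Split the piece of $\chi_\delta$ on each of them into $O(\delta^{-1/4})$ pieces on round cells. Altogether $\chi_\delta$ is now a sum of $O(\delta^{-3/4})$ pieces on good cells, each of norm $O(\alpha^{-3}\delta)$. By Lemma 2.7,

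$$\langle\chi_\delta\rangle_A=O(j\alpha^{-3}\delta^{1/4}). \tag{2.20}$$

By (2.19), (2.20), and (2.15), the series in (2.18) is $O(j\log(2/\alpha))=O(j\mathcal L)$. ∎

We turn to sharpness. Fix $K$ and distinct nonzero points $z_1,\dots,z_j$ outside $K$. Among polynomials of degree at most $k$ with value $1$ at the origin, let $p_k$ have the least maximum modulus $e_k$ on $K\cup\{z_1,\dots,z_j\}$. The functions $p_k/(e_k\phi^k)$ are bounded by one outside $K$, and tend to zero at each $z_i$. Applying the Schwarz lemma to their limit functions gives

$$\liminf_{k\to\infty}e_k\gamma^{-k}\ge\exp\sum_{i=1}^jG(z_i). \tag{2.21}$$

For given $k$, let $A$ be normal, with simple eigenvalues $z_1,\dots,z_j$ and the others sufficiently dense in $K$. Then $M_k(A)$ is as close to $e_k$ as we like, and it is attained by GMRES for some $r_0$ [18]. By (2.7), $N_K(A)=\sum G(z_i)$. So (2.2) is sharp up to the constant $C$, for every $K$ and every such configuration of outliers.

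These matrices also satisfy $\Lambda_{j+1}(A)\subset K$, so the factor $\gamma^k$ in (2.3) is optimal. Now take $K=\{|z-1|\le\gamma\}$ and $z_i\in[-2\varepsilon,-\varepsilon]$, with $\gamma,\varepsilon\le1/2$. Then $\kappa\le3/(2\varepsilon)$, and

$$e^{G(z_i)}=\frac{|z_i-1+\gamma^2|}{\gamma|z_i|}\ge\frac{\kappa}{4\gamma}.$$

By (2.21), Theorem 2.2 fails for every $c<1$.

No matching lower bound for individual matrices is possible in terms of the $\lambda_j(\theta)$. For example, a Jordan block of even order has the same $\lambda_j(\theta)$ as a suitable direct sum of triangular $2\times2$ blocks with the same diagonal, for which GMRES terminates in two steps.

Lemma 2.3 does not require convexity, and this allows us to treat general limit distributions. Let $\sigma$ be a compactly supported probability measure on $\mathbb C$ whose potential $V_\sigma$ is finite and continuous, and let $0<t<1$. Let $\mu_t$ be the constrained equilibrium measure, which maximizes $\int V_\mu\,d\mu$ among the measures $0\le\mu\le\sigma$ of mass $t$. By the variational inequalities of [9] and the maximum principle, $V_{\mu_t}$ is continuous and equals its minimum over $\mathbb C$ at every point of $S_t=\operatorname{supp}(\sigma-\mu_t)$.

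**COROLLARY 2.8.** *Let $\sigma$ be as above, and let $A_n$ be nonsingular matrices of orders $n\to\infty$ with uniformly bounded norms. Suppose that*

(i) *for every $\theta$, the normalized eigenvalue counting measure of the hermitian part of $e^{-i\theta}A_n$ tends weakly to the image of $\sigma$ under $z\mapsto z_\theta$;*

(ii) $\liminf n^{-1}\log|\det A_n|\ge V_\sigma(0)$.

*If $k/n\to t\in(0,1)$, then*

$$\limsup\frac1n\log M_k(A_n)\le\min_{\mathbb C}V_{\mu_t}-V_{\mu_t}(0). \tag{2.22}$$

*Condition* (ii) *follows from* (i) *if $\inf_n\operatorname{dist}(0,W(A_n))>0$. For every such $\sigma$ and $t$, equality holds in* (2.22) *for some sequence of normal matrices satisfying the assumptions.*

*Proof.* Let $\mu$ be a probability measure with compact support and bounded density. The potentials of its projections are continuous, and locally bounded uniformly in $\theta$. The mean of $\log|2z_\theta|$ over $\theta$ is $\log|z|$. So (i) gives

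$$\frac1n\int U_{A_n}\,d\mu\to\int V_\sigma\,d\mu. \tag{2.23}$$

If a disk centered at the origin avoids every $W(A_n)$, take $\mu$ uniform on it. Then (2.6), (2.23), and the subharmonicity of $V_\sigma$ give (ii).

If $0\in S_t$, then (2.22) is trivial. Otherwise let $\omega_t$ be the balayage of the unit mass at the origin onto $S_t$. This is a probability measure on $S_t$, and for some $a\ge0$ it satisfies $V_{\omega_t}(z)\ge\log|z|-a$ everywhere, with equality on $S_t$ outside a polar set [24, Section II.4]. Polar sets have $\sigma$-measure zero. Integrating the equality against $\sigma-\mu_t$, we find

$$(1-t)a+\int V_\sigma\,d\omega_t-V_\sigma(0)=\int V_{\mu_t}\,d\omega_t-V_{\mu_t}(0)=\min V_{\mu_t}-V_{\mu_t}(0). \tag{2.24}$$

Let $\mu$ be the law of $v\zeta$, where $\zeta$ has law $\omega_t$ and $v$ is independent and uniform on $|v-1|\le\varepsilon<1$. Then $\mu$ has bounded density, and $V_\mu(z)\ge\log|z|-a$ still holds. By (2.8), $J(\mu)$ is bounded independently of $n$ and $k$. Lemma 2.3, (2.23), and (ii) therefore bound the left-hand side of (2.22) by $(1-t)a+\int V_\sigma\,d\mu-V_\sigma(0)$. Let $\varepsilon\to0$, and use the continuity of $V_\sigma$ and (2.24).

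For the last assertion, draw $\lceil(t+\varepsilon)n\rceil$ independent points $z_i$ from $\mu_t/t$. In what follows, implied constants depend on $\sigma$ and $t$. Apply the law of large numbers conditionally on $z_i$. With probability tending to one, all but $o(n)$ of the points satisfy

$$\frac1n\sum_{l\ne i}\log|z_i-z_l|\ge\min V_{\mu_t}-O(\varepsilon),$$

and moreover $n^{-1}\sum_l\log|z_l|\ge V_{\mu_t}(0)-O(\varepsilon)$. Keep $k+1$ points that satisfy the first inequality and discard the rest. Both inequalities persist, because the $O(\varepsilon n)$ discarded terms are bounded above.

Draw the other $n-k-1$ eigenvalues from $(\sigma-\mu_t)/(1-t)$, and let $\varepsilon\to0$ sufficiently slowly. This produces diagonal matrices satisfying (i) and (ii). The counting measures of the kept points, divided by $n$, tend to $\mu_t$. By upper semicontinuity of the logarithm, their Lagrange polynomials $\ell_i$ satisfy

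$$\max_i\frac1n\log|\ell_i(0)|\le V_{\mu_t}(0)-\min V_{\mu_t}+o(1).$$

Lagrange interpolation at the origin gives $M_k(A_n)\ge1/\sum_i|\ell_i(0)|$, so equality holds in (2.22). ∎

For $\sigma$ on the positive half-line, the right-hand side of (2.22) is the convergence curve found for conjugate gradients in [5]. If instead $\sigma$ is uniform on the disk $|z-1|\le r<1$, then $\mu_t$ is its restriction to an outer annulus. The right-hand side is then $\int_0^t\log(r\sqrt{1-s})\,ds$, whereas (1.1) yields at best $t\log r$.

Finally, let $T_n(f)$ be multilevel Toeplitz matrices with a bounded complex symbol $f$, with all levels tending to infinity. The hermitian part of $e^{-i\theta}T_n(f)$ is $T_n(\operatorname{Re}(e^{-i\theta}f))$. By the multilevel Szegő theorem [26], (i) holds with $\sigma$ the distribution of the values of $f$. Hence (2.22) holds whenever this distribution has a finite continuous potential and the convex hull of its support avoids the origin. No information on the eigenvalues or eigenvectors of $T_n(f)$ is needed.
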